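\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calM}{\mathcal M}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}

\title{\bf Graph-constrained Estimation of Partially Separable Covariances without Eigengaps}
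\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
We study the estimation of a partially separable covariance function for $q$ random curves when their conditional independence graph is known and their common basis is not. Current methods take the basis from a pooled principal component analysis. We show that this can prevent root-$N$ convergence, and even consistency. Our replacement rests on a new result about joint diagonalization. For any $d\ge2$ symmetric $n\times n$ matrices, a randomized polynomial-time algorithm finds an orthonormal basis whose expected off-diagonal sum of squares is within a factor $O(\log n\,\log^2 d)$ of the minimum. Given a bound on the condition numbers of the coefficient covariance matrices, this yields an estimator that conforms to the graph and needs no eigengap. With $N$ fully observed subjects, bounded fourth moments and edge set $E$, its squared Hilbert--Schmidt risk is at most of order $(q+|E|)/N$ up to logarithms. This is minimax up to logarithms when $N$ is large relative to the squared maximum degree. For fixed $q$ and Gaussian curves with H\"older covariance, nonsingular coefficient matrices and sufficiently dense in-fill sampling, a refinement is root-$N$ consistent. It is asymptotically normal and efficient whenever the coefficient matrices are distinct, however close they may be.
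\end{abstract}

\noindent{\it Keywords:} Covariance selection; Functional data analysis; Graphical models; In-fill asymptotics; Joint diagonalization; Semiparametric efficiency.

\section{Introduction}\label{sec:intro}

A known conditional independence graph reduces the number of parameters in a Gaussian covariance matrix, and covariance selection \citep{dempster} is the classical way to use this reduction. In many applications each node of the graph carries a whole curve, such as the signal from one brain region \citep{qiao,ggp}. A tractable model for such data is the partially separable process of \citet{zapata}. All curves are expanded in one orthonormal basis, and the coefficient vectors of different basis functions are independent. \citet{dey} showed that, when the basis is known, the graph-constrained maximum likelihood estimate is obtained by covariance selection on each coefficient vector.

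Their consistency result assumes a known basis on a fixed grid. Their algorithms, FGGM-CovSel and FGGM-Stretch, instead estimate the basis by pooled functional principal component analysis (FPCA). They identify three things that a theory matching practice must supply: a data-driven basis, in-fill sampling of a continuous domain, and asymptotic normality. The theory of unconstrained covariance estimation and FPCA from discrete observations is well developed \citep[see][for recent accounts]{cai,yan}. Under partial separability, the closest result we know is the concentration inequality of \citet{zapata} for individual coefficient covariances. It assumes distinct pooled eigenvalues and deteriorates with their gaps.

Gaps cannot stay bounded away from zero for functional data, because the eigenvalues are summable. The covariance function, however, remains well defined when individual basis functions are poorly determined. One would therefore like a basis that fits the covariance well, whether or not it is close to the true basis. This leads to joint approximate diagonalization, a nonconvex problem with a long history in statistics and signal processing \citep{flury84,bunse,cardoso}. The usual Jacobi iterations are local methods. To our knowledge, the best previous gap-free guarantee for a polynomial-time method is that of \citet{he}, which loses a factor polynomial in the dimension. Here the dimension grows with the sample size, so such a factor changes the rate.

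We make four contributions. First, we reduce the loss in joint diagonalization to logarithmic factors, for arbitrary symmetric input (Theorem~\ref{thm:jd}). Second, we combine this with covariance selection. When the coefficient covariance matrices have a known bound on their condition numbers, the resulting estimator has nearly minimax risk on any graph, once the sample size exceeds roughly the squared maximum degree (Theorem~\ref{thm:risk}). Third, under the same bound and for a fixed number of Gaussian curves, we obtain all three properties requested by \citet{dey}, together with efficiency (Theorem~\ref{thm:clt}). This requires nonsingular and distinct coefficient matrices, dense sampling, and a summability condition that every H\"older covariance on an interval satisfies. Fourth, we show that a new estimator is necessary. Under these same conditions, every estimator that uses the pooled FPCA basis can miss the root-$N$ rate (Theorem~\ref{thm:fpca}). Proofs are collected in the Appendix.

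\section{The two ways of choosing a common basis}\label{sec:review}

We first fix the model and recall the two approaches that we compare.

\subsection{Partially separable graphical models and pooled FPCA}

Let $\calH=L^2(\calD)$ be real, separable and infinite-dimensional. We write $|\cdot|$ for the norm of a vector or curve, $\|\cdot\|$ for the Frobenius or Hilbert--Schmidt norm, and a prime for the transpose or adjoint. Thus $uu'$ is the projection on a unit vector $u$. An operator $T=(T_{ij})$ on $\calH^q$ has $q\times q$ \emph{blocks}
\[
T[u,v]=\big(\ip{u}{T_{ij}v}\big)_{i,j\le q},\qquad u,v\in\calH .
\]
Operators on $\calH$ act on $\calH^q$ componentwise.

Let $\calG$ be a graph on $\{1,\dots,q\}$ with edge set $E$. Let $\bar E$ consist of the ordered pairs $(i,j)$ with $i=j$ or $\{i,j\}\in E$. For matrices and operators alike, put $\|T\|_\calG^2=\sum_{(i,j)\in\bar E}\|T_{ij}\|^2$.

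\begin{definition}[The model]\label{def:model}
Fix $\kappa\ge2$. The cone $\calK_\kappa$ consists of the zero matrix and all positive definite $q\times q$ matrices $\Sigma$ with condition number $\cond(\Sigma)<\kappa$ and $(\Sigma^{-1})_{ij}=0$ outside $\bar E$. The model $\calM_\kappa$ consists of the operators
\begin{equation}\label{eq:ps}
C=\sum_{l\ge1}\Sigma_l\otimes\phi_l\phi_l',\qquad \Sigma_l\in\calK_\kappa,\quad w_l=\tr\Sigma_l,\quad \sum_l w_l<\infty,
\end{equation}
where $(\phi_l)$ is any orthonormal basis of $\calH$.
\end{definition}

A centered Gaussian process with covariance \eqref{eq:ps} has the form $X=\sum_l\theta_l\phi_l$ with independent $\theta_l\sim N_q(0,\Sigma_l)$. It satisfies the process-level conditional independences of $\calG$ \citep{zapata,dey}. Note that $\kappa$ restricts each $\Sigma_l$ separately. It says nothing about how $\Sigma_l$ varies with $l$.

The data are curves $X_1^*,\dots,X_N^*\in\calH^q$, reconstructed from discrete observations of $X_1,\dots,X_N$. The pairs $(X_\nu,X_\nu^*)$ are iid and centered. Full observation is the case $X_\nu^*=X_\nu$. We write
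\[
S=\frac1N\sum_{\nu=1}^N X_\nu^*X_\nu^{*\prime},\qquad C^*=\Ex S .
\]
Each $S_{ij}$ is supported on the span $\calH_0$ of the $Nq$ component curves, whose dimension is $n\le Nq$.

Pooled FPCA estimates $(\phi_l)$ by an eigenbasis of $\sum_jS_{jj}$. The population version of this operator is $\sum_lw_l\phi_l\phi_l'$, so the method distinguishes two basis functions only through the traces of their matrices.

\subsection{Joint diagonalization}

Given symmetric $n\times n$ matrices $A=(A_1,\dots,A_d)$, joint diagonalization seeks an orthonormal basis $u=(u_1,\dots,u_n)$ minimizing
\[
\off(A,u)=\sum_{r=1}^d\sum_{k\ne l}\ip{u_k}{A_ru_l}^2 .
\]
The minimum is the squared distance from $A$ to the commuting symmetric families. The operators $C_{ij}$ in \eqref{eq:ps} form such a family, so this criterion can use all entries of $\Sigma_l$ indexed by $\bar E$.

\section{Theoretical connections between joint diagonalization and covariance selection}\label{sec:theory}

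We first solve the joint diagonalization problem up to logarithmic factors. We then show that a small value of $\off$ is all that covariance selection needs from a basis.

\subsection{Frames and orthonormal bases}

The problem becomes convex, for a given set of candidate eigenvalues, if we allow more than $n$ vectors.

\begin{definition}[Labelled frame]
A labelled frame is a finite family $(v_i,x_i)\in\R^n\times\R^d$ with $\sum_iv_iv_i'=I$. Its cost for $A$ is
\[
\cost=\sum_i\sum_{r=1}^d|(A_r-x_{ir}I)v_i|^2 .
\]
\end{definition}

An orthonormal basis labelled by its Rayleigh quotients has cost $\off(A,u)$. To go back from a frame to a basis, we use the following \emph{rounding}. Start with $P=I$. Draw an index $i$ with probability $|Pv_i|^2/\rank P$, output $u=Pv_i/|Pv_i|$, replace $P$ by $P-uu'$, and repeat until $P=0$.

\begin{lemma}\label{lem:round}
For every $A$ and every labelled frame, rounding returns an orthonormal basis with $\Ex\off(A,u)\le(1+2\log n)\cost$.
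\end{lemma}

The sampling rule is that of \citet{hough} for determinantal point processes, also used in numerical linear algebra by \citet{cortinovis}. Deterministic pivoting of a projection is used to build localized bases by \citet{damle}, and \citet{delasalle} rounds operator-valued measures that are already nearly orthogonal. Lemma~\ref{lem:round} assumes no near-orthogonality. Its proof shows that the cost of the projected frame is a supermartingale, so errors made early in the orthogonalization are not amplified later.

It remains to find a cheap frame. We use the following \emph{recursive construction}. If $d=1$, take an eigenbasis of $A_1$, labelled by the eigenvalues. Otherwise, split the matrices into groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, construct a frame for each, and let $\mathcal X_1,\mathcal X_2$ be their label sets. Solve the semidefinite program
\begin{equation}\label{eq:sdp}
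\min\Big\{\sum_{x\in\mathcal X_1\times\mathcal X_2}\ \sum_{r=1}^d\tr\big\{M_x(A_r-x_rI)^2\big\}:\ M_x\succeq0,\ \sum_xM_x=I\Big\},
\end{equation}
which has the form of an optimal quantum measurement problem \citep{yuen}. Writing each $M_x$ as a sum of terms $vv'$ gives a labelled frame whose cost is the value of \eqref{eq:sdp}. Finally, minimize the cost over rescalings $\sqrt{t_i}\,v_i$ with $t_i\ge0$ and $\sum_it_iv_iv_i'=I$. A basic solution of this linear program keeps at most $n^2$ vectors.

\begin{theorem}\label{thm:jd}
Let $A_1,\dots,A_d$ be symmetric $n\times n$ matrices. The recursive construction followed by rounding gives an orthonormal basis $u$ with
\begin{equation}\label{eq:jd}
\Ex\off(A,u)\le4\lceil\log_2d\rceil^2(1+2\log n)\,\min_{\tilde u}\off(A,\tilde u).
\end{equation}
More generally, regard $\R^n$ as a subspace of a separable Hilbert space and extend each $A_r$ by zero. Then the minimum in \eqref{eq:jd} may be replaced by $\sum_r\|A_r-B_r\|^2$, for any Hilbert--Schmidt operators $B_r$ on that space with a common orthonormal eigenbasis.
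\end{theorem}

The construction solves $d-1$ semidefinite programs, each with at most $n^4$ blocks of size $n$. It is therefore polynomial in both $n$ and $d$. As usual, we treat eigendecompositions and convex programs as solved exactly. They can be solved to accuracy $\zeta$ in time polynomial in their size and in $\log(1/\zeta)$. An error $\zeta$ in the value of each program \eqref{eq:sdp} adds at most $d\sqrt\zeta$ to our bound on the square root of the cost.

\subsection{Covariance selection in an approximate basis}

Let $s$ be a positive semidefinite $q\times q$ matrix and put $t=\tr(s)/q$. Define $\Psi(s)=0$ if $t=0$. Otherwise let $\Psi(s)=\hat K^{-1}$, where $\hat K$ solves the convex program
\begin{equation}\label{eq:psi}
\min\Big\{\tr(Ks)-\log\det K:\ K_{ij}=0\text{ outside }\bar E,\ \ \frac{1}{2\kappa t}I\preceq K\preceq\frac{2\kappa}{t}I\Big\}.
\end{equation}
This is Dempster's covariance selection whenever the eigenvalue bounds are inactive.

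\begin{lemma}\label{lem:psi}
For every such $s$ and every $\Sigma\in\calK_\kappa$, we have $\|\Psi(s)-\Sigma\|\le4\kappa^3\|s-\Sigma\|_\calG$.
\end{lemma}

This matrix inequality lifts to operators without any matching of basis functions. For orthonormal bases $(u_k)$ and $(\phi_l)$ and bounded sequences of matrices $(x_k)$ and $(y_l)$, computing the blocks at $[u_k,\phi_l]$ gives the Hoffman--Wielandt type identity
\begin{equation}\label{eq:hw}
\Big\|\sum_kx_k\otimes u_ku_k'-\sum_ly_l\otimes\phi_l\phi_l'\Big\|^2=\sum_{k,l}\ip{u_k}{\phi_l}^2\|x_k-y_l\|^2 .
\end{equation}
The same identity holds for $\|\cdot\|_\calG$, and Lemma~\ref{lem:psi} can be applied term by term.

\section{Estimation}\label{sec:est}

We now give two estimators. Both use the graph and the bound $\kappa$. Neither requires a truncation level.

\subsection{A graph-constrained estimator with nearly minimax risk}

\begin{algorithm}[FGGM-JD]\label{alg:jd}
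The input is a positive semidefinite operator $S$ whose entries $S_{ij}$ are supported on an $n$-dimensional subspace of $\calH$.
\begin{enumerate}
\item Form the $d=q+2|E|$ symmetric matrices $A_{ij}=(S_{ij}+S_{ji})/2$, $(i,j)\in\bar E$, on that subspace.
\item Compute a basis $u_1,\dots,u_n$ as in Theorem~\ref{thm:jd}.
\item Put $\tilde\Sigma_k=\Psi(S[u_k,u_k])$ and return $\tilde C=\sum_{k\le n}\tilde\Sigma_k\otimes u_ku_k'$.
\end{enumerate}
\end{algorithm}

Each nonzero $\tilde\Sigma_k$ has condition number at most $4\kappa^2$. Hence $\tilde C\in\calM_{5\kappa^2}$, and the estimate is a partially separable covariance that conforms to $\calG$.

\begin{theorem}\label{thm:risk}
Let $q$, $N$ and $\calG$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that each of the $q$ component curves of $X_1^*$ has $\Ex|X_{1j}^*|^4\le\mu$. Then, for every $B\in\calM_\kappa$,
\[
\Ex\|\tilde C-B\|^2\le c_1\kappa^6\log^2(2q)\log(2Nq)\Big\{\frac{\mu(q+|E|)}{N}+\|C^*-B\|_\calG^2\Big\}.
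\]
\item[(b)] Suppose that $N\ge(\Delta+1)^2$, where $\Delta$ is the maximum degree of $\calG$. Among fully observed Gaussian processes with $C\in\calM_\kappa$ and $\mu=6$, every estimator has maximum squared Hilbert--Schmidt risk at least $c_2(q+|E|)/N$.
\end{enumerate}
Here $c_1$ and $c_2$ are positive absolute constants.
\end{theorem}

The loss counts all $q^2$ covariance and cross-covariance functions. The sample covariance of Gaussian curves has risk at least $(\tr C)^2/N$, which is of order $q^2/N$ when the curves have variances of order one. Part (a) shows that the saving due to the graph survives estimation of the basis, even with tied or tightly clustered $\Sigma_l$. It does not assume normality or a correct model. The last term accounts for discretization and for departures from partial separability.

\subsection{Efficient estimation using a scoring step}

For fixed $q$ we can remove the logarithms and attain the optimal limit law. We use a scoring step to separate basis functions whose matrices are visibly different, and we use Algorithm~\ref{alg:jd} within the groups that remain. Put $\eta=N^{-1/15}$. For distinct positive semidefinite matrices $x,y$, define
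\[
W(x,y)=(x+\eta I)^{-1}-(y+\eta I)^{-1},\qquad F(x,y)=\frac{W(x,y)}{\ip{W(x,y)}{y-x}} .
\]

\begin{algorithm}[FGGM-Score]\label{alg:score}
The input is the sample covariance $S$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:jd} on $\calH_0$ to obtain $u_k$ and $\tilde\Sigma_k$, $k\le n$.
\item Link two of the matrices $0,\tilde\Sigma_1,\dots,\tilde\Sigma_n$ if their distance is at most $\eta$. Call the connected components \emph{clusters}.
\item Define an antisymmetric operator $\Gamma$, supported on $\calH_0$, by
\[
\ip{u_k}{\Gamma u_l}=\ip{F(\tilde\Sigma_k,\tilde\Sigma_l)}{S[u_k,u_l]}
\]
if $\tilde\Sigma_k$ and $\tilde\Sigma_l$ lie in different clusters, and by zero otherwise.
\item For each cluster $a$, let $Q_a$ project on the span of the $e^\Gamma u_k$ with $\tilde\Sigma_k\in a$. Run Algorithm~\ref{alg:jd} on $Q_aSQ_a$, with fresh randomness, to obtain $\hat C_a$.
\item Return $\hat C=\sum_a\hat C_a$.
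\end{enumerate}
\end{algorithm}

Again $\hat C\in\calM_{5\kappa^2}$, and the running time is polynomial. We make two assumptions as $N\to\infty$.

\begin{enumerate}
\item[(A)] The curves $X_\nu$ are Gaussian with a fixed covariance $C\in\calM_\kappa$, every $\Sigma_l$ is nonsingular, and $\sum_lw_l\{\log(e+1/w_l)\}^{1/2}<\infty$.
\item[(B)] The pair $(X_1,X_1^*)$ is jointly Gaussian, and $\big(N\|C^*-C\|^2+\Ex|X_1^*-X_1|^2\big)\log N\to0$.
\end{enumerate}

For example, let $\calD=[0,1]$ and let the covariance kernels be H\"older continuous of any order $\beta\in(0,1]$. Then the sum in (A) is finite. If the curves are observed at $p$ equally spaced points, step interpolation satisfies (B) when $N\log N=o(p^{2\beta})$. With additional iid Gaussian measurement errors, bin averages satisfy (B) when $N\log N=o(p^\beta)$. Appendix~\ref{app:infill} verifies these claims.

To describe the limit, suppose that the $\Sigma_l$ are distinct, and let
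\[
J_{kl}=\tr(\Sigma_k^{-1}\Sigma_l+\Sigma_l^{-1}\Sigma_k)-2q>0,\qquad k\ne l .
\]
For a self-adjoint Hilbert--Schmidt operator $T$, define $\Pi T$ by
\begin{equation}\label{eq:pi}
\begin{split}
(\Pi T)[\phi_k,\phi_l]&=\frac{\ip{\Sigma_k^{-1}-\Sigma_l^{-1}}{T[\phi_k,\phi_l]}}{J_{kl}}\,(\Sigma_l-\Sigma_k),\qquad k\ne l,\\
(\Pi T)[\phi_l,\phi_l]&=\Sigma_lH_l\Sigma_l .
\end{split}
\end{equation}
Here $H_l$ is the unique symmetric matrix supported on $\bar E$ for which $\Sigma_lH_l\Sigma_l$ agrees with $T[\phi_l,\phi_l]$ on $\bar E$. Let $\calZ$ be a centered Gaussian operator with the same covariance as $X_1X_1'$.

\begin{theorem}\label{thm:clt}
Assume (A) and (B).
\begin{enumerate}
\item[(a)] $\|\hat C-C\|=O_P(N^{-1/2})$, whether or not the $\Sigma_l$ are distinct.
\item[(b)] If the $\Sigma_l$ are distinct, then in Hilbert--Schmidt norm
\[
\sqrt N(\hat C-C)=\frac1{\sqrt N}\sum_{\nu=1}^N\Pi(X_\nu X_\nu'-C)+o_P(1)\ \Rightarrow\ \Pi\calZ .
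\]
\item[(c)] In case (b), $\hat C$ is efficient. For every $m$, the joint covariance of the blocks $(\Pi\calZ)[\phi_k,\phi_l]$, $k,l\le m$, equals the Cram\'er--Rao bound for an oracle who observes the complete curves and knows $\phi_l$ and $\Sigma_l$ for all $l>m$.
\end{enumerate}
\end{theorem}

The quantity $J_{kl}$ is the Fisher information for a rotation of $\phi_k$ and $\phi_l$. In finite dimensions and for diagonal $\Sigma_l$, it and the associated scoring step are familiar from common principal components and source separation \citep{flury86,pham}. What Theorem~\ref{thm:clt} adds is control of the infinitely many basis functions that are unresolved at any given $N$, with no lower bound on $\|\Sigma_k-\Sigma_l\|$.

For inference, construct $\hat\Pi$ from the basis and matrices of $\hat C$ as in \eqref{eq:pi}. Set a block to zero if it involves a zero matrix or, for $k\neq l$, two equal matrices. Let $\hat\calZ=N^{-1/2}\sum_\nu g_\nu(X_\nu^*X_\nu^{*\prime}-S)$, with independent standard normal multipliers $g_\nu$.

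\begin{corollary}\label{cor:boot}
Fix $\gamma\in(0,1)$. Let $\hat t_1$ and $\hat t_2$ be the $(1-\gamma)$-quantiles of $\|\hat\Pi\hat\calZ\|$ and $\|\hat\calZ-\hat\Pi\hat\calZ\|$ over the multipliers. Under the conditions of Theorem~\ref{thm:clt}(b), the ball of radius $\hat t_1/\sqrt N$ about $\hat C$ has asymptotic coverage $1-\gamma$. If also $q\ge2$, the test that rejects the model when $\sqrt N\|S-\hat C\|>\hat t_2$ has asymptotic level $\gamma$. Under (B), its power tends to one at every covariance at positive distance from $\calM_{5\kappa^2}$, and in particular at every covariance that is not partially separable.
\end{corollary}

\section{Comparison with pooled FPCA}\label{sec:fpca}

Call an estimator $\check C$ \emph{pooled} if its cross-covariances $\check C_{ij}$, $i\ne j$, are all diagonal in an eigenbasis of $\sum_jS_{jj}$. This includes the estimator of \citet{zapata}, FGGM-CovSel and FGGM-Stretch, for any truncation level. For a matrix $x$, let $\|x\|_\circ$ be the Frobenius norm of its off-diagonal part.

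\begin{theorem}\label{thm:fpca}
Let the curves be Gaussian and fully observed, with $C\in\calM_\kappa$ and every $\Sigma_l$ nonsingular. Let $\check C$ be any pooled estimator.
\begin{enumerate}
\item[(a)] If $w_1>w_2>\cdots$ and
\begin{equation}\label{eq:div}
\sum_{k<l}\frac{\tr(\Sigma_k\Sigma_l)\,\|\Sigma_k-\Sigma_l\|_\circ^2}{(w_k-w_l)^2}=\infty,
\end{equation}
then $\sqrt N\|\check C-C\|\to\infty$ in probability.
\item[(b)] If $w_1=w_2>\sup_{l\ge3}w_l$ and $\|\Sigma_1-\Sigma_2\|_\circ>0$, then $\check C$ is inconsistent.
\end{enumerate}
\end{theorem}

Irregular gaps are not needed for \eqref{eq:div}. Take two adjacent variables, $\kappa>3$, and
\[
\Sigma_l=l^{-\alpha}\begin{pmatrix}1&(-1)^l/2\\(-1)^l/2&1\end{pmatrix},\qquad\alpha>1 .
\]
The term for the pair $(l,l+1)$ in \eqref{eq:div} has order $l^{2-2\alpha}$. Every pooled estimator therefore misses the root-$N$ rate when $\alpha\le3/2$, while Theorem~\ref{thm:clt}(b) applies for all $\alpha>1$. Faster decay still leaves a large loss of efficiency. The proof shows that pooled FPCA estimates the rotation of $\phi_k$ and $\phi_l$ with asymptotic variance $\tr(\Sigma_k\Sigma_l)/(w_k-w_l)^2$. For consecutive indices this has order $l^2$, whereas the variance $1/J_{l,l+1}$ attained by FGGM-Score stays bounded.

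\section{Discussion}

We have shown that a partially separable covariance with well-conditioned coefficient matrices can be estimated under a graphical constraint without first resolving its basis functions. The main tool is the rounding of frames to bases. Because Theorem~\ref{thm:jd} holds for arbitrary symmetric matrices, it also applies to the orthogonal joint diagonalization problems that arise in blind source separation.

The results have limits. The semidefinite programs are of polynomial size but large, and we have not evaluated the algorithms numerically. The statistical proofs use only the guarantee of Theorem~\ref{thm:jd}, so a faster routine with the same guarantee could be substituted. We do not know whether the logarithmic factors in that theorem are necessary. The central limit theorem is pointwise in $C$, keeps $q$ fixed and requires dense sampling. When two coefficient matrices coincide, the basis is not identifiable, and we prove the root-$N$ rate but no limit law. Inference with growing $q$ and estimation from sparse designs remain to be studied.

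\appendix

\section{Proof of Lemma \ref{lem:round}}

Put $\bar A_r=\sum_ix_{ir}v_iv_i'$ and $M=\sum_i|x_i|^2v_iv_i'$. For an orthogonal projection $P$, expanding the squares gives
\[
\tau(P):=\sum_{i,r}|(P\bar A_rP-x_{ir}I)Pv_i|^2=\tr(PM)-\sum_r\|P\bar A_rP\|^2 .
\]
The same expansion gives
\begin{equation}\label{eq:split}
\cost=\tau(I)+\sum_r\|A_r-\bar A_r\|^2 .
\end{equation}

Consider one step of the rounding, from a projection $P$ of rank $k$. Let $u=Pv_i/|Pv_i|$, $P_+=P-uu'$ and $g=\sum_r|P_+\bar A_ru|^2$. Since $P_+u=0$, we have $P_+\bar A_ru=P_+(P\bar A_rP-x_{ir}I)u$. Averaging over $i$ with weights $|Pv_i|^2/k$ gives
\begin{equation}\label{eq:gain}
\Ex(g\mid P)\le\tau(P)/k .
\end{equation}
By symmetry of $\bar A_r$,
\[
\|P_+\bar A_rP_+\|^2=\|P\bar A_rP\|^2-|P\bar A_ru|^2-|P_+\bar A_ru|^2,
\]
and therefore
\[
\tau(P_+)=\tau(P)-\Big\{u'Mu-\sum_r|P\bar A_ru|^2\Big\}+g .
\]
The frame identity gives $\Ex(uu'\mid P)=P/k$, so the term in braces has conditional mean exactly $\tau(P)/k$. With \eqref{eq:gain}, this yields $\Ex\{\tau(P_+)\mid P\}\le\tau(P)$. Hence $\Ex\tau(P)\le\tau(I)$ at every step.

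Now $\off(\bar A,u)$ is twice the sum of $g$ over the steps, and $g=0$ when $k=1$. Thus
\[
\Ex\off(\bar A,u)\le2\tau(I)\sum_{k=2}^n\frac1k\le2\tau(I)\log n .
\]
The function $\off(\cdot,u)^{1/2}$ is a seminorm bounded by the Frobenius norm. By Minkowski's inequality,
\[
\{\Ex\off(A,u)\}^{1/2}\le(2\log n)^{1/2}\tau(I)^{1/2}+\Big(\sum_r\|A_r-\bar A_r\|^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:split} finish the proof. \qed

\section{Proof of Theorem \ref{thm:jd}}

Write $B_r=\sum_ly_{lr}\phi_l\phi_l'$ and $\epsilon^2=\sum_r\|A_r-B_r\|^2$. Let $\pi$ be the projection on $\R^n$, so that $\pi A_r=A_r\pi$. We show by induction on $h$ that, if $d\le2^h$, the constructed frame has $\cost^{1/2}\le2h\epsilon$. For $d=1$ the cost is zero.

For $d\ge2$, let $R_1,R_2$ be the two groups of indices, and let $\epsilon_1^2+\epsilon_2^2=\epsilon^2$ be the corresponding split. Let $(v_i,x_i)$ be the frame constructed for $R_1$. Since $\sum_i|(A_r-B_r)v_i|^2=\|(A_r-B_r)\pi\|^2$, the induction hypothesis and the triangle inequality give
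\[
\sum_l\sum_i\ip{v_i}{\phi_l}^2\sum_{r\in R_1}(y_{lr}-x_{ir})^2=\sum_i\sum_{r\in R_1}|(B_r-x_{ir}I)v_i|^2\le(2h-1)^2\epsilon_1^2 .
\]
The same holds for $R_2$. Let $z_l$ be a point of $\mathcal X_1\times\mathcal X_2$ nearest to $y_l=(y_{lr})_r$. As $\sum_i\ip{v_i}{\phi_l}^2=|\pi\phi_l|^2$, adding the two inequalities gives
\[
\sum_l|\pi\phi_l|^2|y_l-z_l|^2\le(2h-1)^2\epsilon^2 .
\]
The matrices $M_x=\sum_{l:z_l=x}\pi\phi_l\phi_l'\pi$ are feasible in \eqref{eq:sdp}. Their objective value is $\sum_{l,r}|(A_r-z_{lr}I)\pi\phi_l|^2$, and
\[
(A_r-z_{lr}I)\pi\phi_l=\pi(A_r-B_r)\phi_l+(y_{lr}-z_{lr})\pi\phi_l .
\]
The square root of that value is thus at most $\epsilon+(2h-1)\epsilon=2h\epsilon$. The final linear program does not increase the cost, so the induction is complete.

Lemma~\ref{lem:round} now gives the general statement. For \eqref{eq:jd}, let $B_r$ be the diagonal part of $A_r$ in an optimal basis. \qed

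\section{Proof of Lemma \ref{lem:psi}}

For positive definite $x,y$ we have $x^{-1}-y^{-1}=x^{-1}(y-x)y^{-1}$ and
\[
\ip{x^{-1}-y^{-1}}{y-x}=\|x^{-1/2}(y-x)y^{-1/2}\|^2 .
\]
Bounding both expressions by the extreme eigenvalues gives
\begin{equation}\label{eq:angle}
\|x^{-1}-y^{-1}\|\,\|y-x\|\le\cond(x)\cond(y)\,\ip{x^{-1}-y^{-1}}{y-x}.
\end{equation}

Let $\lambda=\tr(\Sigma)/q$ and $\hat\Sigma=\Psi(s)$. Suppose first that $\lambda>0$ and $\lambda/2\le t\le2\lambda$. The eigenvalues of $\Sigma$ lie in $[\lambda/\kappa,\kappa\lambda]$, so $K=\Sigma^{-1}$ is feasible in \eqref{eq:psi}. Optimality of $\hat K$ gives $\ip{s-\hat\Sigma}{K-\hat K}\ge0$. Since $K-\hat K$ is supported on $\bar E$,
\[
\ip{K-\hat K}{\hat\Sigma-\Sigma}\le\ip{K-\hat K}{s-\Sigma}\le\|K-\hat K\|\,\|s-\Sigma\|_\calG .
\]
The claim follows from \eqref{eq:angle}, because $\cond(\Sigma)\cond(\hat\Sigma)\le4\kappa^3$.

In all other cases, $\|s-\Sigma\|_\calG\ge\sqrt q\,|t-\lambda|\ge\sqrt q\max(t,\lambda)/2$. Both $\Sigma$ and $\hat\Sigma$ lie between $0$ and $2\kappa\max(t,\lambda)I$, so $\|\hat\Sigma-\Sigma\|\le2\kappa\sqrt q\max(t,\lambda)\le4\kappa\|s-\Sigma\|_\calG$. \qed

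\section{Proof of Theorem \ref{thm:risk}}

(a) Complete $u_1,\dots,u_n$ to a basis of $\calH$. For $k>n$ we have $S[u_k,u_k]=0$, and we put $\tilde\Sigma_k=0$. Let $S^u=\sum_kS[u_k,u_k]\otimes u_ku_k'$. Its entries on $\bar E$ are the diagonal parts of the $A_{ij}$. Each $B_{ij}$ is self-adjoint, so $\|A-B\|_\calG\le\|S-B\|_\calG$. By \eqref{eq:hw} and Lemma~\ref{lem:psi},
\[
\|\tilde C-B\|^2\le16\kappa^6\|S^u-B\|_\calG^2\le32\kappa^6\{\off(A,u)+\|S-B\|_\calG^2\}.
\]
Apply Theorem~\ref{thm:jd} to the family $(B_{ij})_{(i,j)\in\bar E}$, noting that $d\le q^2$. For every input $S$ of Algorithm~\ref{alg:jd} and every $B\in\calM_\kappa$, we get
\begin{equation}\label{eq:master}
\Ex_{\rm alg}\|\tilde C-B\|^2\le c\,\kappa^6\log^2(2q)\log(2+n)\,\|S-B\|_\calG^2 ,
\end{equation}
where $c$ is absolute and the expectation is over the rounding alone. For the sample covariance, $n\le Nq$ and $\Ex\|S-B\|_\calG^2\le\mu d/N+\|C^*-B\|_\calG^2$. This proves (a).

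(b) Take $C=K^{-1}\otimes\phi_1\phi_1'$ with $K=I+\Omega/(4\sqrt N)$. Here $\Omega$ ranges over the symmetric matrices with entries $\pm1$ on $\bar E$ and zero elsewhere, a hypercube of dimension $q+|E|$. By Gershgorin's theorem the spectrum of $K$ lies in $[3/4,5/4]$. Hence $C\in\calM_\kappa$ and $\Ex|X_{1j}|^4\le3(4/3)^2<6$.

For neighboring vertices $K,\tilde K$, the Kullback--Leibler divergence between the samples is at most $(N/4)(4/3)^2\|K-\tilde K\|^2\le2/9$. Their total variation distance is therefore at most $1/3$. For any two vertices, $\|K^{-1}-\tilde K^{-1}\|^2\ge(4/5)^4\|K-\tilde K\|^2$, which is at least a constant times their Hamming distance divided by $N$. Assouad's lemma \citep[Theorem 2.12]{tsybakov} shows that every estimator of the vertex has maximum expected Hamming loss at least $(q+|E|)/3$. Applying this to the vertex nearest to a given covariance estimator proves (b). \qed

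\section{Proof of Theorem \ref{thm:clt}}

In this section, $c$ and the constants in $O(\cdot)$ may depend on $q$, $\kappa$ and $\tr C$. Remainders are measured in Hilbert--Schmidt norm. Let
\[
Z=\frac1N\sum_\nu X_\nu X_\nu'-C,\qquad Z^{kl}=Z[\phi_k,\phi_l],\qquad \ell_l=\log(e+1/w_l).
\]
A direct calculation gives $\Ex\|Z^{kl}\|^2\le2w_kw_l/N$. A centered Gaussian element $Y$ satisfies $\Ex|Y|^4\le3(\Ex|Y|^2)^2$, so for large $N$
\begin{equation}\label{eq:recon}
\Ex\|X_1^*X_1^{*\prime}-X_1X_1'\|^2\le c\,\Ex|X_1^*-X_1|^2 .
\end{equation}
By (B) and the bias--variance decomposition,
\begin{equation}\label{eq:SZ}
S=C+Z+o_P\{(N\log N)^{-1/2}\}.
\end{equation}
Put $\epsilon=N^{-1/2}\log N$ and $\zeta=\epsilon^2\eta^{-6}=N^{-3/5}\log^2N$. By \eqref{eq:SZ} and Theorem~\ref{thm:risk}(a), with probability tending to one both $\|S-C\|\le\epsilon$ and $\|\tilde C-C\|\le\epsilon$. We work on this event and take $N$ large.

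\medskip\noindent\emph{Step 1: the clusters.}
Complete $(u_k)$ to a basis of $\calH$, with $\tilde\Sigma_k=0$ for $k>n$. The weights in \eqref{eq:hw} sum to one in each row and column. Hence every $\Sigma_l$ is within $\epsilon$ of some $\tilde\Sigma_k$, and conversely. Assign $\Sigma_l$ to the cluster of such a $\tilde\Sigma_k$, and write $l\in a$ if that cluster is $a$. Two facts follow.
\begin{enumerate}
\item[(i)] Matrices in different clusters, whether true or estimated, are at least $\eta/2$ apart.
\item[(ii)] Two true matrices in one cluster are joined by a chain of true matrices with steps at most $2\eta$.
\end{enumerate}

Let $P_a=\sum_{l\in a}\phi_l\phi_l'$ and $\tilde P_a=\sum_{k:\tilde\Sigma_k\in a}u_ku_k'$, and put $M=\sum_a\tilde P_aP_a$. By (i) and \eqref{eq:hw},
\[
\|I-M\|^2=\sum_{a\ne b}\|\tilde P_aP_b\|^2\le4\epsilon^2/\eta^2 .
\]
So $U=M(M'M)^{-1/2}$ is orthogonal and $\|U-I\|\le c\epsilon/\eta$. Since $M'M=\sum_aP_a\tilde P_aP_a$ commutes with each $P_a$, we have $UP_aU'=\tilde P_a$. Also $P_aUP_a=(P_a\tilde P_aP_a)^{1/2}$ is self-adjoint. Thus $Y=(U-U')/2$ satisfies $P_aYP_a=0$ for all $a$, and
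\begin{equation}\label{eq:U}
U=I+Y-\tfrac12(U-I)'(U-I)=I+Y+O(\epsilon^2\eta^{-2}).
\end{equation}

Let $n_a=\rank Q_a$, so that $n_a\le\min(Nq,\rank P_a)$. We claim that
\begin{equation}\label{eq:size}
\log(2+n_a)\le c\,\ell_l\qquad\text{for every }l\in a .
\end{equation}
If $w_l\le\eta^{1/3}$, then $\ell_l\ge(\log N)/45$ and the claim follows from $n_a\le Nq$. Suppose that $w_l>\eta^{1/3}$. At most $2\tr C/w_l$ indices have trace at least $w_l/2$. A chain as in (ii), starting at $l$ and without repetitions, can take at most that many steps up to its first exit from this set. Along these steps the trace changes by at most $c\eta/w_l\le c\eta^{2/3}<w_l/2$. So no exit is possible, $\rank P_a\le2\tr C/w_l$, and \eqref{eq:size} holds.

\medskip\noindent\emph{Step 2: the scoring step.}
On the set of true and estimated matrices, let $f(x,y)=F(x,y)$ if $x$ and $y$ lie in different clusters, and $f(x,y)=0$ otherwise. By \eqref{eq:angle},
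\begin{equation}\label{eq:Fbound}
\|F(x,y)\|\le c/\|x-y\|,\qquad\text{so}\qquad\|f\|\le c/\eta .
\end{equation}
These matrices are bounded. Hence the numerator and denominator of $F$ are $c\eta^{-2}$-Lipschitz, and the denominator is at least $\eta^2/c$ across clusters. Together with (i) and \eqref{eq:Fbound}, this shows that $f$ is $c\eta^{-5}$-Lipschitz in each argument.

Define a linear map from operators on $\calH^q$ to operators on $\calH$ by
\[
\calA T=\sum_{i,j\le q}\sum_{k,l}f_{ij}(\Sigma_k,\Sigma_l)\,\phi_k\phi_k'\,T_{ij}\,\phi_l\phi_l' .
\]
Define $\tilde\calA$ in the same way from $(\tilde\Sigma_k,u_k)$. Both maps have norm at most $c/\eta$, and $\Gamma=\tilde\calA S$. We claim that
\begin{equation}\label{eq:doi}
\|\tilde\calA T-\calA T\|\le c\,\epsilon\eta^{-5}\|T\| .
\end{equation}
First replace $(\Sigma_l,\phi_l)$ by $(\tilde\Sigma_l,u_l)$ on the right of $T_{ij}$ only. The change is $\sum_k\phi_k\phi_k'T_{ij}G_k$, where
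\[
G_k=\sum_lf_{ij}(\Sigma_k,\tilde\Sigma_l)u_lu_l'-\sum_lf_{ij}(\Sigma_k,\Sigma_l)\phi_l\phi_l' .
\]
By \eqref{eq:hw} and the Lipschitz bound, $\|G_k\|\le c\eta^{-5}\epsilon$. The terms for different $k$ are orthogonal, so the change has norm at most $c\eta^{-5}\epsilon\|T_{ij}\|$. Replacing the family on the left is handled in the same way. This proves \eqref{eq:doi}.

The operator $UCU'$ commutes with every $\tilde P_a$, so $\tilde\calA(UCU')=0$. By \eqref{eq:U},
\[
S-UCU'=(S-C)-(YC-CY)+O(\epsilon^2\eta^{-2}),
\]
and this has norm $O(\epsilon/\eta)$. Moreover $(YC-CY)[\phi_k,\phi_l]=\ip{\phi_k}{Y\phi_l}(\Sigma_l-\Sigma_k)$. Since $\ip{F(x,y)}{y-x}=1$ and $P_aYP_a=0$, it follows that $\calA(YC-CY)=Y$. Let $\Lambda=\calA(S-C)$, which is antisymmetric and has norm $O(\epsilon/\eta)$. By \eqref{eq:doi},
\[
\Gamma=\tilde\calA(S-UCU')=\Lambda-Y+O(\zeta).
\]
The initial error $Y$ therefore cancels in the orthogonal operator $V=e^\Gamma U$:
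\begin{equation}\label{eq:V}
V=I+\Lambda+O(\zeta).
\end{equation}

Let $\Pi_NT=(\calA T)C-C(\calA T)$. Its blocks are
\begin{equation}\label{eq:piN}
(\Pi_NT)[\phi_k,\phi_l]=\ip{f(\Sigma_k,\Sigma_l)}{T[\phi_k,\phi_l]}(\Sigma_l-\Sigma_k).
\end{equation}
By \eqref{eq:Fbound} they have norm at most $c\|T[\phi_k,\phi_l]\|$, with no dependence on the gaps. From \eqref{eq:SZ} and \eqref{eq:V},
\begin{equation}\label{eq:between}
VCV'-C=\Pi_NZ+o_P(N^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: estimation within clusters.}
The projection $VP_aV'=e^\Gamma\tilde P_ae^{-\Gamma}$ equals $Q_a$, except that for the cluster of $0$ its range also contains $\calH_0^\perp$. Since $S$ vanishes there, $Q_aSQ_a=VP_aV'SVP_aV'$ in all cases. Let $B_a=VP_aCV'\in\calM_\kappa$. By \eqref{eq:SZ} and \eqref{eq:V},
\[
V'SV=C-(\Lambda C-C\Lambda)+Z+R,\qquad\|R\|=o_P\{(N\log N)^{-1/2}\}.
\]
As $P_a\Lambda P_a=0$ and $P_a$ commutes with $C$, we obtain
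\begin{equation}\label{eq:within}
Q_aSQ_a-B_a=VP_a(Z+R)P_aV' .
\end{equation}

Fix $m\ge0$, and let $\sum^{(m)}$ denote summation over the clusters containing none of $\Sigma_1,\dots,\Sigma_m$. The operators $\hat C_a-B_a$ are supported on orthogonal subspaces. Apply \eqref{eq:master} conditionally on everything preceding step 4 of Algorithm~\ref{alg:score}. With \eqref{eq:size} and \eqref{eq:within}, this gives
\begin{equation}\label{eq:tail}
\Ex_{\rm alg}\Big\|\sum\nolimits^{(m)}(\hat C_a-B_a)\Big\|^2\le c\sum_{k,l>m}(\ell_k\ell_l)^{1/2}\|Z^{kl}\|^2+c\|R\|^2\log N .
\end{equation}
The last term is $o_P(1/N)$. The first has mean at most $cN^{-1}(\sum_{l>m}w_l\ell_l^{1/2})^2$, which is finite by (A). Finally,
\begin{equation}\label{eq:decomp}
\hat C-C=(VCV'-C)+\sum_a(\hat C_a-B_a).
\end{equation}
Part (a) follows from \eqref{eq:between}, \eqref{eq:tail} with $m=0$, and Markov's inequality.

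\medskip\noindent\emph{Step 4: the limit law.}
Let $\Pi_l$ be the map $T[\phi_l,\phi_l]\mapsto\Sigma_lH_l\Sigma_l$ in \eqref{eq:pi}. It is the orthogonal projection on $\{\Sigma_lH\Sigma_l: H=H'\text{ supported on }\bar E\}$ for the inner product $\tr(\Sigma_l^{-1}x\Sigma_l^{-1}y)$. So it is well defined and has norm at most $\kappa$ with respect to $\|\cdot\|$. By \eqref{eq:angle}, the other block maps in \eqref{eq:pi} have norm at most $\kappa^2$. Thus $\Pi$ is bounded.

Fix $m$. The $\Sigma_l$ are distinct, nonzero and tend to zero, so each of $\Sigma_1,\dots,\Sigma_m$ is isolated among them. By (ii), for large $N$ each $l\le m$ is the only index in its cluster $a$. Then $Q_a$ projects on $V\phi_l$, and \eqref{eq:within} gives
\[
\hat C_a=\Psi\{\Sigma_l+Z^{ll}+o_P(N^{-1/2})\}\otimes V\phi_l\phi_l'V' .
\]
On symmetric matrices supported on $\bar E$, the map $K\mapsto(K^{-1})_{\bar E}$ has derivative $H\mapsto-(\Sigma_lH\Sigma_l)_{\bar E}$ at $\Sigma_l^{-1}$. This derivative is invertible because $\ip{H}{\Sigma_lH\Sigma_l}>0$ for $H\ne0$. The local inverse solves the likelihood equations and satisfies the eigenvalue bounds in \eqref{eq:psi} strictly. Hence $\Psi$ is smooth near $\Sigma_l$, with $\Psi(\Sigma_l)=\Sigma_l$ and derivative $\Pi_l$. It follows that
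\[
\hat C_a-B_a=\Pi_lZ^{ll}\otimes\phi_l\phi_l'+o_P(N^{-1/2}).
\]
For distinct $k,l\le m$ we also have $f(\Sigma_k,\Sigma_l)\to(\Sigma_k^{-1}-\Sigma_l^{-1})/J_{kl}$. So these blocks of $\Pi_NZ$ and $\Pi Z$ differ by $o_P(N^{-1/2})$.

The blocks of $\Pi_NZ$ and $\Pi Z$ with $\max(k,l)>m$ have total squared norm at most $c\sum_{\max(k,l)>m}\|Z^{kl}\|^2$, whose mean is at most $cN^{-1}\sum_{l>m}w_l$. Insert these bounds and \eqref{eq:tail} in \eqref{eq:decomp}. Letting $N\to\infty$ and then $m\to\infty$ gives $\hat C-C=\Pi Z+o_P(N^{-1/2})$. The central limit theorem in Hilbert space gives $\sqrt NZ\Rightarrow\calZ$, which proves (b).

\medskip\noindent\emph{Step 5: efficiency.}
Near $C$, the oracle's model is a regular parametric Gaussian model. Its parameters are the free entries of $\Sigma_l^{-1}$, $l\le m$, and one rotation angle for each pair $k<l\le m$.

The derivative of $C$ in such an angle has blocks $\Sigma_l-\Sigma_k$ at $[\phi_k,\phi_l]$ and $[\phi_l,\phi_k]$, and no others. Its score is $\theta_k'(\Sigma_k^{-1}-\Sigma_l^{-1})\theta_l$, with variance $J_{kl}$. The derivative of $C$ when $\Sigma_l^{-1}$ moves in direction $-H$ has the single block $\Sigma_lH\Sigma_l$. Its score is $\ip{H}{\theta_l\theta_l'-\Sigma_l}/2$.

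By \eqref{eq:pi}, the blocks of $\Pi(XX'-C)$ with $k,l\le m$ are linear combinations of these scores. The covariance of $XX'$ with any score is the corresponding derivative $\dot C$, and $\Pi\dot C=\dot C$ for both types of derivative. These two properties characterize the efficient influence function \citep[Section 25.3]{vdv}, whose covariance is the Cram\'er--Rao bound. This proves (c). \qed

\section{Proof of Corollary \ref{cor:boot}}

Given the data, $\hat\calZ$ is Gaussian, and its covariance is the empirical covariance of the $X_\nu^*X_\nu^{*\prime}$. By \eqref{eq:recon} and the law of large numbers for trace-class operators, this converges in trace norm, in probability, to the covariance of $\calZ$.

The bounds of Step 4 show that $\hat\Pi$ always has norm at most $16\kappa^4$. Under the conditions of Theorem~\ref{thm:clt}(b), Step 4 also shows that each fixed pair $(\phi_l,\Sigma_l)$ is estimated consistently by a component of $\hat C$. So $\hat\Pi T\to\Pi T$ in probability for $T$ with finitely many nonzero blocks, and then for all $T$. Consequently the conditional covariances of $\hat\Pi\hat\calZ$ and $\hat\calZ-\hat\Pi\hat\calZ$ converge in trace norm to those of $\Pi\calZ$ and $\calZ-\Pi\calZ$. For centered Gaussian laws this implies weak convergence.

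The first limit is nonzero. So is the second when $q\ge2$, since $\calZ[\phi_1,\phi_2]$ has nonsingular covariance while $(\Pi\calZ)[\phi_1,\phi_2]$ lies on a line. The norm of a nonzero centered Gaussian element has a continuous distribution function that is strictly increasing on $(0,\infty)$, so the quantiles converge. The coverage and level follow from Theorem~\ref{thm:clt}(b) and \eqref{eq:SZ}.

Under an alternative we still have $\hat t_2=O_P(1)$, $S\to C$ in probability and $\hat C\in\calM_{5\kappa^2}$. This gives the claim on power. Finally, a covariance is partially separable exactly when its entries $C_{ij}$ are self-adjoint and commute, and this is a closed condition. \qed

\section{Proof of Theorem \ref{thm:fpca}}

Let $H=\sum_lw_l\phi_l\phi_l'$ and $\check H=\sum_jS_{jj}$. Let $(\check w_l,\check\phi_l)$ be the ordered eigenpairs of $\check H$ used by $\check C$. Then $\|\check H-H\|=O_P(N^{-1/2})$ and $\ip{\phi_k}{(\check H-H)\phi_l}=\tr Z^{kl}$. For $k<l$, the variables $\sqrt N\tr Z^{kl}$ converge jointly to independent normal variables with variances $\tr(\Sigma_k\Sigma_l)$. Since $\check C$ is pooled, for every $m$
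\begin{equation}\label{eq:pooled}
\|\check C-C\|^2\ge\sum_{k<l\le m}\|C[\check\phi_k,\check\phi_l]\|_\circ^2 .
\end{equation}
We use the standard fact that an isolated eigenvalue and its spectral projection change by $O(\|\check H-H\|)$ \citep[see][]{dauxois}.

(a) With suitable signs, $|\check\phi_l-\phi_l|=O_P(N^{-1/2})$ for fixed $l$. The eigenvalue equation gives $(\check w_l-w_k)\ip{\phi_k}{\check\phi_l}=\tr Z^{kl}+O_P(1/N)$ for $k\ne l$. Hence
\[
C[\check\phi_k,\check\phi_l]=\ip{\phi_k}{\check\phi_l}\Sigma_k+\ip{\check\phi_k}{\phi_l}\Sigma_l+O_P(1/N)=\frac{\tr Z^{kl}}{w_l-w_k}(\Sigma_k-\Sigma_l)+O_P(1/N).
\]
So $N$ times the right side of \eqref{eq:pooled} converges in law to $\sum_{k<l\le m}c_{kl}g_{kl}^2$, where $c_{kl}$ are the terms of \eqref{eq:div} and the $g_{kl}$ are independent standard normal. The Laplace transform of this sum at $1$ is $\prod_{k<l\le m}(1+2c_{kl})^{-1/2}$, which tends to zero as $m\to\infty$. This proves (a).

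(b) Up to signs and an error $O_P(N^{-1/2})$, the pair $(\check\phi_1,\check\phi_2)$ is a rotation of $(\phi_1,\phi_2)$ through some angle $\vartheta$. The operator $H-w_1I$ vanishes on the span of $\phi_1$ and $\phi_2$. Therefore
\[
0=\ip{\check\phi_1}{(\check H-w_1I)\check\phi_2}=\cos(2\vartheta)\tr Z^{12}+\tfrac12\sin(2\vartheta)\tr(Z^{22}-Z^{11})+O_P(1/N).
\]
Since $\sqrt N\tr Z^{12}$ has a nondegenerate normal limit, this forces $1/|\sin2\vartheta|=O_P(1)$. But $\|C[\check\phi_1,\check\phi_2]\|_\circ=\frac12|\sin2\vartheta|\,\|\Sigma_1-\Sigma_2\|_\circ+o_P(1)$, and \eqref{eq:pooled} gives (b). \qed

\section{Verification of the in-fill conditions}\label{app:infill}

Divide $[0,1]$ into $b\le p$ equal bins. On each bin let $X^*$ be the average of the observations in it. Without noise, H\"older continuity bounds both $\|C^*-C\|$ and $\Ex|X^*-X|^2$ by $cb^{-\beta}$. Taking $b=p$ gives the first claim about (B).

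Independent noise adds a covariance operator of rank $qb$ with eigenvalues at most $c/p$. This increases the two bounds by at most $cb^{1/2}/p$ and $cb/p$. With $b=\lfloor\sqrt p\rfloor$, both are $O(p^{-\beta/2})$, which gives the second claim.

Finally, order the $w_l$ decreasingly. The components of the noise-free $X^*$ lie in a fixed subspace of dimension $b$. The optimality of principal components gives $\sum_{l>b}w_l\le\Ex|X^*-X|^2\le cb^{-\beta}$ for every $b$. Hence $w_l=O(l^{-1-\beta})$, and the sum in (A) is finite.

\end{document}
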